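# Optimal Cache Dimension for Smooth Simulation of Witnessed Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order networks let two cells interact through a shared face or coface, called a witness. Baris simulates this interaction along cover relations by storing $\binom{q+m}{m}$ moments at a witness with $m$ neighbors and $q$-dimensional records, and leaves the optimal cache dimension open. We determine the worst-case dimension for exact simulation, by smooth maps, of summed polynomial messages. The answer holds for every output dimension, up to factors depending only on $m$ and the message degree. For scalar messages and $m\ge3$, the order $q^d$ first occurs at degree $2d$ if $d<2m/3$, at degree $2d+1$ if $2m/3\le d\le m-2$, and at degree $m^2-1$ if $d=m-1$. Over all smooth messages the optimum is $\Theta_m(q^{m-1})$, so smooth simulation saves exactly one power of $q$. The upper bounds use two rounds. The lower bounds hold for generic messages, allow arbitrary smooth aggregators, and apply to the witness dimension summed over any number of rounds.

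## 1 Introduction

Sheaf neural networks and simplicial networks place data on cells and update them through the face relations of a complex [10, 5]. In a four-channel layer, a cell hears from its faces, its cofaces, and the peers with which it shares a face or coface [5, 6]. A peer message can depend on both cell states and on incidence data such as restriction maps.

Baris [4] showed that two rounds on the Hasse graph reproduce such a layer exactly. A witness first summarizes its $m$ neighboring records in $\mathbb R^q$, and then uses the summary to answer each neighbor. The summary consists of
$$J(q,m)=\binom{q+m}{m}$$
moments, which is of order $q^m$ for fixed $m$. The accompanying lower bound is $mq$, and it concerns only injective encodings. The optimal cache dimension, and the message families that admit smaller statistics, are left open.

The answer depends on regularity. On a compact domain, $2mq+1$ coordinates suffice if the decoder only has to be continuous [2]. Networks built from tanh, GELU or softmax are smooth, however, and we ask what a smooth simulator must store. Injectivity does not decide this. The witness need not recover its neighbors, and its reply may use the record of the neighbor that receives it.

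We determine the optimal order for summed polynomial messages of every degree and output dimension. The worst case is $\Theta_m(q^{m-1})$, and a message with one output coordinate already attains it. Additional rounds do not reduce the order of the total dimension stored at the witness.

The dependence on degree is irregular. With ten neighbors and scalar messages, the exponents $2,3,\dots,8$ first occur at degrees $4,6,8,10,12,15,17$. The exponent then stays at $8$ through degree $98$ and becomes $9$ at degree $99$. On this plateau, nonlinear statistics can be smaller by a factor of order $q$ than every cache formed by summing features of individual records.

The proof has two parts. A parameter count shows that two elementary kinds of statistics are optimal up to constants. We then find the exact degree at which they stop being sufficient, using the relations among power sums of $m$ vectors.

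## 2 Related Work

**Continuous encodings.** Amir et al. [2] construct injective sums of $2mq+1$ analytic features. Syed, Nambiar and Siegel [14] prove latent-dimension lower bounds for Deep Sets and Janossy pooling, and Jenkinson Alvarez [11] computes continuous state dimensions for attention. These bounds grow at most linearly in the number of input coordinates.

**Smooth and analytic lower bounds.** Abelson [1] bounds smooth communication by the rank of a matrix of mixed derivatives. The closest superlinear result is due to Zweig and Bruna [16], who separate relational networks exponentially from Deep Sets with analytic activations and complex inputs. Their result covers approximation, but it concerns one sum-pooling step and an invariant output. In our model an invariant scalar costs one coordinate, because the witness may compute it directly. Our supplementary Proposition 4.6 adapts these rank arguments. The main theorem uses a different method.

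**Multisymmetric polynomials.** Generators and relations for these polynomials are classical [12, 15, 7]. We write the relations using Möbius inversion on set partitions, following Doubilet [8]. Our parameter count is of the kind used for the strength of a form [3], with restrictions on the degrees of the factors.

| Result | Model | Dimension |
|---|---|---|
| Baris [4], Theorem 4.4 | Moment cache, arbitrary messages | At most $J(q,m)$ per neighborhood |
| Baris [4], Proposition A.3 | Continuous injective cache | At least $mq$ |
| Amir et al. [2] | Continuous decoder, compact domain | At most $2mq+1$ |
| This paper | Smooth maps, summed smooth messages | Worst case $\Theta_m(q^{m-1})$; tight order at each polynomial degree |

*Table 1. Cache bounds for $m$ records of dimension $q$.*

## 3 Background and Mathematical Framework

### 3.1 Caches at a witness

We use the synchronous model of [4, Definition 3.3]. A message crosses one cover relation and may read both endpoint states and the incidence label. Each cell applies a permutation-invariant update to its incoming messages. Initialization is local, and cells have no identifiers. We call a network *smooth* if its maps are $C^\infty$ for each fixed rank and number of neighbors.

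A *record* consists of a cell state and the label of its incidence with a given witness. Let a witness have $m\ge2$ cofaces with records $X=(x_1,\dots,x_m)\in(\mathbb R^q)^m$. The case of faces is identical. For a message function $f:\mathbb R^q\times\mathbb R^q\to\mathbb R^a$, the target $x=x_1$ must receive the *peer sum*
$$Y_f(X)=\sum_{j=2}^m f(x,x_j).$$

**Definition 3.1 (Smooth cache).** A *cache of dimension $w$* for $f$ consists of smooth maps $E:(\mathbb R^q)^m\to\mathbb R^w$ and $D:\mathbb R^q\times\mathbb R^w\to\mathbb R^a$ such that $E$ is symmetric in all $m$ records and
$$Y_f(X)=D(x,E(X)).$$
The least such dimension is $w(f)$. The cache is *additive* if $E(X)=\sum_j\phi(x_j)$ for a smooth $\phi$. We write $W_{m,n}(q,a)$ for the maximum of $w(f)$ over polynomial maps $f$ of total degree at most $n$.

By symmetry, the same cache serves every target.

### 3.2 Two kinds of statistics

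For a nonzero multi-index $\alpha$, put $p_\alpha=\sum_{j=1}^m x_j^\alpha$. We use the classical theorem that the real symmetric polynomials in $k$ vectors are generated by their power sums of degrees $1,\dots,k$ [12, 15].

Let $\mathcal A$ be the algebra of polynomials in $x$. Let $\mathcal R$ be the algebra of polynomials symmetric in all records, and $\mathcal S$ the algebra of those symmetric in $x_2,\dots,x_m$. A subscript $n$ selects homogeneous degree $n$, and a subscript $<n$ selects degrees below $n$. The power sums of the peers are $p_\alpha-x^\alpha$, so
$$\mathcal S=\mathbb R[x,\ p_\alpha:|\alpha|<m].\tag{1}$$

A witness can store low moments and leave the rest to the decoder. It can also store the coefficients of a low-degree polynomial, to be evaluated at the target. Together these methods produce the space
$$\mathcal L_{b,d}=\mathcal R\,\mathcal A_{<b}+\mathbb R[x,\ p_\alpha:|\alpha|<d],$$
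where the product denotes a linear span and $\mathcal A_{<0}=0$. If all $a$ coordinates of $Y_f$ lie in $\mathcal L_{b,d}$, storing their coefficients in $\mathcal R$ and the shared moments gives
$$w(f)\le aJ(q,b-1)+J(q,d-1),\tag{2}$$
with $J(q,-1)=0$. Both the encoder and the decoder are then polynomial.

## 4 Results and Analysis

### 4.1 The optimal cache dimension

Call a pair of integers $(b,d)$ *admissible* if $0\le b\le d$ and $1\le d\le m-1$. Its threshold is
$$
\nu(b,d)=\begin{cases}
b+d,& b+2d<2m,\\
m^2-1,& b=d=m-1\ge2,\\
b+d+1,&\text{otherwise.}
\end{cases}
$$

**Theorem 4.1 (Optimal smooth cache).** Fix $m,n\ge2$. For $q\ge2$ and $a\ge1$, put
$$\Lambda=\max\bigl\{\min(aq^b,q^d):\ (b,d)\text{ admissible},\ \nu(b,d)\le n\bigr\}.$$
There are constants $c,C>0$, depending only on $m$ and $n$, such that
$$c\Lambda\le W_{m,n}(q,a)\le C\Lambda.$$
The upper bound is attained with polynomial maps. The lower bound holds for every $f$ outside a proper algebraic subset of the polynomial maps of degree at most $n$. For these $f$, it also holds if $D,E$ are only $C^n$ and need only approximate the derivatives of $Y_f$ at zero, through order $n$, arbitrarily well.

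**Corollary 4.2 (Scalar messages).** Fix $m\ge3$ and $n\ge2$. Then $W_{m,n}(q,1)=\Theta(q^d)$, where $d\le m-1$ is the largest integer with $n_d\le n$, and
$$
n_d=\begin{cases}
2d,& 1\le d<2m/3,\\
2d+1,& 2m/3\le d\le m-2,\\
m^2-1,& d=m-1.
\end{cases}
$$

| Cache order | $q^2$ | $q^3$ | $q^4$ | $q^5$ | $q^6$ | $q^7$ | $q^8$ | $q^9$ |
|---|---|---|---|---|---|---|---|---|
| $a=1$ | 4 | 6 | 8 | 10 | 12 | 15 | 17 | 99 |
| $a=q$ | 3 | 5 | 7 | 9 | 11 | 14 | 16 | 18 |

*Table 2. The first message degree requiring order $q^d$ when $m=10$. The rows are $\nu(d,d)$ and $\nu(d-1,d)$.*

**Corollary 4.3 (All smooth messages).** Every smooth $f$ satisfies $w(f)\le J(q,m-1)-1$. For fixed $m\ge2$, generic scalar polynomials of degree at most $m^2-1$ have $w(f)=\Omega(q^{m-1})$.

### 4.2 The degree thresholds

The algebraic content of Theorem 4.1 is the following statement.

**Theorem 4.4 (Exact thresholds).** Let $(b,d)$ be admissible. For every $q$, all elements of $\mathcal S$ of degree below $\nu(b,d)$ lie in $\mathcal L_{b,d}$. For $q\ge\nu(b,d)$, some homogeneous scalar peer sum of degree $\nu(b,d)$ lies outside $\mathcal L_{b,d}$.

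The first products that could escape $\mathcal L_{b,d}$ are $x^\beta p_\alpha$ with $|\beta|=b$ and $|\alpha|=d$. Relations among power sums eliminate all of them exactly when $b+2d\ge2m$. One degree later an obstruction appears already for $q=1$, unless $b=d=m-1$. In that last case we reduce all dimensions $q$ to $q=1$. There, the first obstruction comes from two different monomials of equal degree in generators of degrees $m-1$ and $m$. This gives the threshold $(m-1)+m(m-1)=m^2-1$.

### 4.3 Consequences for cover-only networks

**Theorem 4.5 (Two rounds and arbitrary depth).**

1. Let the edges of an $m$-edge star carry inputs $x_1,\dots,x_m$, with constant vertex inputs and incidence labels. Suppose a smooth $R$-round Hasse network outputs the peer sum of $f$ at each edge. If the center has state dimension $w_r$ after round $r$, then
$$w_1+\dots+w_{R-1}\ge w(f).$$
Messages and the states of other cells may have any dimension.

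2. Suppose every cell has at most $m$ immediate faces and at most $m$ immediate cofaces. Consider a smooth four-channel layer with records in $\mathbb R^q$, whose mediated messages lie in $\mathbb R^a$ and are aggregated by summation. It has an exact smooth two-round simulation with intermediate state dimension $O_m(q^{m-1})$, apart from the rank label. If the mediated messages are polynomials of degree at most $n$ in the two records, for each witness state, then $O_{m,n}(\Lambda)$ suffices.

Applying the second statement layer by layer retains the depth $2T$ that [4] obtains for $T$ layers.

### 4.4 Explicit messages and additive caches

Theorem 4.1 uses generic messages and unspecified constants. The next bounds are explicit.

**Proposition 4.6 (Rank bounds).**

1. An additive cache for a smooth $f$ has dimension at least that of
$$\operatorname{span}\{x\mapsto\partial_y^\alpha f(x,0):1\le|\alpha|\le m-1\}.$$
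2. For the attention kernel $f(x,y)=\exp\langle x,y\rangle$, the least additive dimension is exactly $J(q,m-1)-1$. Every cache, additive or not, has dimension at least $J(q,\lfloor(m-1)/2\rfloor)-1$.

At $q=64$ and $m=10$, the parameters considered in [4], the last two numbers are $97{,}082{,}021{,}464$ and $814{,}384$. The injectivity bound is $640$.

For $m\ge3$ and $f(x,y)=\langle x,y\rangle^{m-1}$, additive caches need $\binom{q+m-2}{m-1}$ coordinates, while Corollary 4.2 gives a cache of dimension $O_m(q^{m-2})$.

The saving can be seen directly when $m=3$. Let $\bar x$ be the mean and put $\xi_j=x_j-\bar x$. Then $2\langle\xi_1,\xi_2\rangle=|\xi_3|^2-|\xi_1|^2-|\xi_2|^2$, and similarly for $\xi_1,\xi_3$. The peer sum is therefore a polynomial in $\bar x$ and the planar points $(\langle\bar x,\xi_j\rangle,|\xi_j|^2)$. By (1), it suffices to store $\bar x$ and five moments of these points. This uses $q+5$ coordinates, against at least $q(q+1)/2$ for an additive cache.

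## 5 Discussion

For fixed $m$, smoothness raises the worst-case cache dimension from linear in $q$ to order $q^{m-1}$. Most of the size of the moment cache is thus forced, even when the witness may apply any smooth symmetric function to its neighbors.

The lower bounds concern exact simulation and approximation of derivatives. They make no claim about approximation of values alone or about ReLU simulators. As in [4], local computation is not charged. We have not optimized the dependence of the constants on $m$ and $n$.

Two questions remain. One is to exhibit an explicit scalar message that requires order $q^{m-1}$ for general $m$. The other is to locate the unrestricted cache dimension of the attention kernel between the two values in Proposition 4.6.

## Appendix A. Technical Setup and Proofs

### A.1 Reduction to multilinear polynomials

Write $x_{j,i}$ for coordinate $i$ of record $j$. The *multidegree* of a monomial counts the occurrences of each coordinate index $i$. For $q=n$, a polynomial is *multilinear* if it has multidegree $(1,\dots,1)$.

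A family of linear spaces of polynomials, one for each $q$, is *stable* if it is preserved by the substitutions $x_j\mapsto Tx_j$. Here $T$ is any linear map between record spaces, the same for all $j$. The families $\mathcal S$ and $\mathcal L_{b,d}$ are stable. So is the family $\mathcal P$ of scalar polynomial peer sums, which is spanned by the polynomials $x^\beta$ and $x^\beta p_\alpha$.

**Lemma A.1 (Polarization).** Let $\mathcal U,\mathcal V$ be stable, and suppose $\mathcal U_n\not\subset\mathcal V$ for some $q$. Then some multilinear element of $\mathcal U_n$ lies outside $\mathcal V$. For every $q\ge n$, the image of $\mathcal U_n$ modulo $\mathcal V$ has dimension at least $\binom qn$.

*Proof.* Diagonal substitutions show that stable families split by multidegree. Choose $F\in\mathcal U_n\setminus\mathcal V$ of a single multidegree $\gamma$. Replace coordinate $i$ by a sum of $\gamma_i$ new coordinates and take the multilinear component. This *polarization* of $F$ lies in $\mathcal U$. Identifying the new coordinates in each group returns $\gamma!F$, so it does not lie in $\mathcal V$. Its copies on the $n$-subsets of $q$ coordinates also lie outside $\mathcal V$. They have distinct multidegrees, and hence are independent modulo $\mathcal V$. ∎

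For $A\subset[n]$, put $x^A=\prod_{i\in A}x_{1,i}$ and $p_A=\sum_j\prod_{i\in A}x_{j,i}$. A partition $\pi$ of $\{0\}\cup[n]$ with blocks $\{0\}\cup B_0,B_1,\dots,B_l$ indexes the product
$$P_\pi=x^{B_0}p_{B_1}\cdots p_{B_l}.$$
These products span the multilinear part of $\mathcal S_n$.

Let $M_\pi$ be the sum of $\prod_{i=1}^n x_{\tau(i),i}$ over all maps $\tau:\{0\}\cup[n]\to[m]$ with $\tau(0)=1$ whose nonempty fibers are the blocks of $\pi$. It is zero if $\pi$ has more than $m$ blocks. The other $M_\pi$ are nonzero and have disjoint sets of monomials, so they are independent.

Write $\sigma\ge\pi$ when $\sigma$ is coarser than $\pi$. Then $P_\pi=\sum_{\sigma\ge\pi}M_\sigma$, and Möbius inversion on the partition lattice [8] gives
$$M_\pi=\sum_{\sigma\ge\pi}\Bigl(\prod_{B\in\sigma}(-1)^{t_B-1}(t_B-1)!\Bigr)P_\sigma,\tag{3}$$
where $t_B$ counts the blocks of $\pi$ inside $B$. Thus the linear relations among the $P_\sigma$ are spanned by the right sides of (3) for partitions $\pi$ with more than $m$ blocks.

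We record two consequences.

**(F1)** The products $x^\beta p_{\alpha_1}\cdots p_{\alpha_r}$ of degree below $m$ are linearly independent. Indeed, there are no multilinear relations when $n<m$, and distinct products of the same multidegree polarize to positive combinations of disjoint sets of $P_\pi$.

**(F2)** If $|B|\ge m$, then $x^B$ is a combination of multilinear products on $B$ that each contain a power sum. To see this, apply (3) to the discrete partition of $0$ and $m$ elements of $B$, and multiply by the remaining coordinates of $x$.

### A.2 An elimination lemma

**Lemma A.2.** Fix $1\le k\le n$, and call the products $x^{[n]\setminus A}p_A$ with $|A|=k$ *principal*. All principal products lie in the span of the nonprincipal $P_\pi$ if and only if
$$\min(k,n-k)\le2(n-m).$$

*Proof.* The containment fails exactly when some linear functional vanishes on all nonprincipal products and takes values $c(A)$, not all zero, on the principal ones. By (3), prescribed values $c(A)$ define such a functional exactly when
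$$\sum_{I\subset[l]:\ |B_I|=k}(|I|-1)!\,(l-|I|)!\;c(B_I)=0\tag{4}$$
for every $l\ge m$ and all disjoint nonempty sets $B_1,\dots,B_l\subset[n]$. Here $B_I=\bigcup_{i\in I}B_i$, and we have removed the common sign $(-1)^{l-1}$.

The solutions of (4) form a subrepresentation of the functions on $k$-subsets, under permutations of $[n]$. By Young's rule [13], this function space is the direct sum of the pairwise nonisomorphic irreducible Specht modules of shapes $(n-j,j)$, for $0\le j\le\min(k,n-k)$. The $j$th summand is generated by
$$c_j(A)=\prod_{i=1}^j\bigl(\mathbf 1_{i\in A}-\mathbf 1_{j+i\in A}\bigr).$$
Indeed, $c_j$ is the nonzero image of a polytabloid under the equivariant map sending a $j$-set to the indicator of the $k$-sets containing it. A nonzero solution therefore exists exactly when some $c_j$ is a solution. It remains to show that $c_j$ is a solution if and only if $j>2(n-m)$.

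Suppose $j>2(n-m)$, and take a family as in (4). If $t$ of its sets are singletons, then $t+2(l-t)\le n$. Hence
$$n-t\le2(n-l)\le2(n-m)<j.$$
So for some $i\le j$, both $\{i\}$ and $\{j+i\}$ belong to the family. Exchanging these two sets preserves the weights in (4) and negates $c_j$. The sum is therefore zero.

Suppose instead that $j\le2(n-m)$. Group $1,\dots,j$ into the pairs $\{1,2\},\{3,4\},\dots$, leaving $j$ unused if it is odd. Make each element greater than $j$ a singleton. This family has $l=n-\lceil j/2\rceil\ge m$ sets.

In a nonzero value $c_j(B_I)$, the two factors belonging to a pair have the same sign, and the factor of an unused element is $-1$. Every nonzero value thus equals $(-1)^j$. At least one occurs: take $\{j+1,\dots,2j\}$ together with $k-j$ elements greater than $2j$, which is possible because $j\le\min(k,n-k)$. Since the weights are positive, (4) fails. ∎

### A.3 An exchange lemma

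Let $\mathcal I$ be the ideal of $\mathcal S$ generated by the power sums of degree one, and put
$$\mathcal K=\mathcal R\,\mathcal A_{<m-1}+\mathcal I.$$
This is a stable family of $\mathcal R$-modules.

**Lemma A.3.** Modulo $\mathcal K$, every multilinear element of $\mathcal S_n$ is fixed by all permutations of the $n$ coordinate indices.

*Proof.* We use induction on $n$. It suffices to treat a product $P=x^Bp_{A_1}\cdots p_{A_r}$. If $|B|<m-1$ or some $|A_i|=1$, then $P\in\mathcal K$. If $r=0$, then $P=x^{[n]}$ is fixed. Three cases remain.

First let $r\ge2$. Each $x^Bp_{A_i}$ has degree below $n$. By induction, and because $\mathcal K$ is an $\mathcal R$-module, the class of $P$ is fixed by all permutations of $B\cup A_i$. These sets cover $[n]$ and share the nonempty set $B$. Their permutation groups therefore generate all permutations of $[n]$.

Next let $r=1$ and $|B|\ge m$. By (F2), $P$ is a combination of products with at least two power sums, and these have been treated.

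Finally let $r=1$, $|B|=m-1$ and $k=|A_1|\ge2$. Then $n-m=k-1$, so
$$\min(k,n-k)\le k\le2(n-m).$$
By Lemma A.2, $P$ is a combination of nonprincipal products. All of those belong to the earlier cases. ∎

### A.4 Proof of the degree thresholds

*Proof of Theorem 4.4.* Write $\mathcal L=\mathcal L_{b,d}$. By Lemma A.1, containment can be checked on multilinear elements, and noncontainment can be checked at any one value of $q$.

**Degrees through $b+d$.** The space $\mathcal L$ is spanned by the products $x^\beta p_{\alpha_1}\cdots p_{\alpha_r}$ in which $|\beta|<b$ or all $|\alpha_i|<d$. Every product of degree below $b+d$ has this form.

In degree $n=b+d$, the multilinear products of this form are exactly the nonprincipal ones for $k=d$. Since $b\le d$, Lemma A.2 gives
$$\mathcal S_{b+d}\subset\mathcal L\ \text{ for all }q
\iff b\le2(b+d-m)\iff b+2d\ge2m.$$
Principal products are peer sums, so this settles the case $b+2d<2m$.

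**Degree $b+d+1$.** Suppose $b+2d\ge2m$ and $b\le m-2$. Then $d\ge2$. Take $q=1$. Now $\mathcal R=\mathbb R[e_1,\dots,e_m]$, where the $e_i$ are the elementary symmetric polynomials, and $\mathcal S$ is a free $\mathcal R$-module with basis $1,x,\dots,x^{m-1}$. The quotient
$$\mathcal S\big/\bigl(\mathcal R\,\mathcal A_{<b}+(e_1,\dots,e_{d-1})\mathcal S\bigr)$$
is therefore free over $\mathbb R[e_d,\dots,e_m]$ with basis $x^b,\dots,x^{m-1}$.

By Newton's identities, $p_d$ and $p_{d+1}$ reduce to nonzero multiples of $e_d$ and $e_{d+1}$. Hence the peer sums $x^{b+1}p_d$ and $x^bp_{d+1}$ are independent in the quotient. The image of $\mathcal L$ in their degree is spanned by the single element $x^{b+d+1}$. One of the two peer sums thus lies outside $\mathcal L$.

**The last threshold for $q=1$.** The remaining case is $b=d=m-1\ge2$. Still taking $q=1$, let $\partial:\mathcal S\to\mathcal R$ extract the coefficient of $x^{m-1}$ in the above basis. Its kernel is $\mathcal R\,\mathcal A_{<m-1}\subset\mathcal L$. Also $\partial x^{m-1+j}$ is the complete symmetric polynomial $h_j$, since the two sequences have the same recurrence and initial values. Therefore
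$$F\in\mathcal L\iff\partial F\in\sum_{j\ge0}\mathbb R[e_1,\dots,e_{m-2}]\,h_j.\tag{5}$$

Modulo $e_1,\dots,e_{m-2}$, write $\prod_i(1-x_it)=1-ut^{m-1}-vt^m$. The quotient of $\mathcal R$ is $\mathbb R[u,v]$, with $\deg u=m-1$ and $\deg v=m$. In this ring,
$$\sum_{j\ge0}h_jt^j=\frac1{1-ut^{m-1}-vt^m},\qquad
\sum_{j\ge1}\frac{p_j}{j}t^j=-\log(1-ut^{m-1}-vt^m).$$
At degree $N=m(m-1)$, these give
$$h_N=u^m+v^{m-1},\qquad p_N=(m-1)u^m+mv^{m-1}.$$
The two polynomials are not proportional. By (5), the peer sum $x^{m-1}p_N$, of degree $m^2-1$, lies outside $\mathcal L$.

In each degree $j<N$, the ring $\mathbb R[u,v]$ has at most one monomial, because $m-1$ and $m$ are coprime. If there is one, its coefficient in $h_j$ is positive. Every element of $\mathcal R_j$ is thus a multiple of $h_j$ plus an element of $\sum_{i=1}^{m-2}e_i\mathcal R_{j-i}$. By induction on $j$, it lies in the right side of (5). Hence $\mathcal S_n\subset\mathcal L$ for $n<m^2-1$ when $q=1$.

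**The last threshold for all $q$.** Let $F\in\mathcal S_n$ be multilinear, with $n<m^2-1$. Identifying all its coordinates gives a polynomial with $q=1$, which lies in $\mathcal L$. The polarization of that polynomial is $\sum_\sigma\sigma F$, summed over coordinate permutations, and it also lies in $\mathcal L$. By Lemma A.3, this sum is congruent to $n!F$ modulo $\mathcal K\subset\mathcal L+\mathcal I$. Lemma A.1 now gives
$$\mathcal S_n\subset\mathcal L+\mathcal I_n=\mathcal L+\mathcal R_1\mathcal S_{n-1}$$
for every $q$. Since $d\ge2$, we have $\mathcal R_1\mathcal L\subset\mathcal L$. Induction on $n$ proves $\mathcal S_n\subset\mathcal L$. ∎

### A.5 Proof of the cache bounds

*Proof of Theorem 4.1.* Constants below depend only on $m$ and $n$. Since $\nu(1,1)=2$, we have $q\le\Lambda\le q^{m-1}$.

**Upper bound.** Let $b$ and $d$ be the least nonnegative integers with $aq^b>\Lambda$ and $q^d>\Lambda$. Then $b\le d$ and $2\le d\le m$. If $d=m$, equation (1) gives $\mathcal L_{b,d}=\mathcal S$. Otherwise $(b,d)$ is admissible, and the definition of $\Lambda$ forces $\nu(b,d)>n$, so Theorem 4.4 applies.

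In both cases every coordinate of $Y_f$ lies in $\mathcal L_{b,d}$. By minimality, $q^{d-1}\le\Lambda$, and $aq^{b-1}\le\Lambda$ if $b\ge1$. Inequality (2) gives $w(f)\le C\Lambda$.

**Lower bound.** First let $q\ge n$. Choose $(b,d)$ attaining $\Lambda$, and put $\nu=\nu(b,d)$ and $\mathcal L=\mathcal L_{b,d}$. Let $E,D$ be any $C^n$ maps, with $E$ symmetric and of dimension $w$. After a translation of the cache, $E(0)=0$. Write $E_{i,j}\in\mathcal R_j$ for the degree-$j$ Taylor component of $E_i$.

Let $F_s$ be the degree-$\nu$ Taylor component of output $s$ of $D(x,E(X))$. It is a combination of products of coordinates of $x$ and polynomials $E_{i,j}$. A product in which every $j$ is below $d$ lies in $\mathcal L$. Any other product has the form $E_{i,j}G$ with $j\ge d$ and $G\in\mathcal S_{\nu-j}$. If $\nu-j<b$, then (1) gives $G\in\mathcal R\,\mathcal A_{<b}$, and this product also lies in $\mathcal L$. Consequently
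$$F_s\equiv\sum_{i=1}^w\sum_{j=d}^{\nu-b}E_{i,j}G_{s,i,j}\pmod{\mathcal L},
\qquad G_{s,i,j}\in\mathcal S_{\nu-j}.\tag{6}$$

The $E_{i,j}$ are shared by all outputs. The right sides of (6) thus depend polynomially on at most
$$H=w\sum_{j=d}^{\nu-b}\bigl((mq)^j+a(mq)^{\nu-j}\bigr)
\le C_1w\bigl(q^{\nu-b}+aq^{\nu-d}\bigr)
\le \frac{2C_1w\,aq^\nu}{\Lambda}$$
real coefficients. Hence the class of $(F_1,\dots,F_a)$ modulo $\mathcal L$ lies in a real algebraic set $Z_w$ of dimension at most $H$. This set does not depend on $D$ or $E$.

Now consider the linear map sending $f$ to the degree-$\nu$ part of $Y_f$, reduced coordinatewise modulo $\mathcal L$. By Theorem 4.4 and Lemma A.1, its rank is at least
$$a\binom q\nu\ge a(q/\nu)^\nu.$$
For a sufficiently small constant $c$, this exceeds $H$ whenever $w<c\Lambda$. Take the largest such $w$, since smaller caches can be padded. The preimage of $Z_w$ is then a proper algebraic subset of the message polynomials. No $f$ outside it has a cache of dimension $w$. Since $Z_w$ is closed, the derivatives of such a $Y_f$ cannot be approximated arbitrarily well either.

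If $q<n$, decrease $c$ so that $cn^{m-1}\le1$. Only $w=0$ must then be excluded. An empty cache gives an output independent of the peers, so it fails, also approximately, whenever $f$ depends on its second argument. ∎

*Proof of Corollary 4.2.* For $a=1$, the pair $(b,d)$ contributes $q^b$ to $\Lambda$. If $1\le b<d$, then $\nu(b,b)\le2b+1\le\nu(b,d)$. Diagonal pairs therefore suffice, and $n_d=\nu(d,d)$. ∎

*Proof of Corollary 4.3.* We use Schwarz's theorem [9]: for a linear action of a compact Lie group on $\mathbb R^N$, every smooth invariant is a smooth function of any finite generating set of the polynomial invariants. Apply it to permutations of the peers, with the generators in (1). It shows that the $J(q,m-1)-1$ moments $p_\alpha$ with $1\le|\alpha|<m$ form a cache for every smooth $f$. The lower bound follows from Theorem 4.1, since $\nu(m-1,m-1)\le m^2-1$. ∎

### A.6 Proof of the network statements

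*Proof of Theorem 4.5.* For the first statement, let $c^r(X)$ be the state of the center after round $r$. It is smooth, and it is symmetric because the network has no identifiers. By induction on $r$, the states of edge $j$ and its leaf after round $r$ are smooth functions of $(x_j,c^1,\dots,c^{r-1})$. Thus $E=(c^1,\dots,c^{R-1})$ is a cache for $f$.

For the second statement, consider the lower channel. In round one, a witness with $k\le m$ cofaces pads their records with $m-k$ zeros. It stores its old state $z$, the count $k$, and the cache for $f(\cdot,\cdot\,;z)$.

The encoder and decoder can be chosen smooth in $z$. For general smooth messages, include $z$ as an invariant variable in Schwarz's theorem. For polynomial messages, fix the decomposition underlying (2) on a basis of the message polynomials and extend it linearly.

In round two, the witness sends
$$D(x,E;z)-(m-k)f(x,0;z)$$
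to the coface with record $x$, together with the original direct message. The subtraction removes the padded peers. The upper channel is treated in the same way. Each target sums the mediated contributions in each channel, aggregates the direct messages, and applies the original update. The old state and the two counts add $O(q)$ coordinates, which both bounds absorb. ∎

### A.7 Proof of the rank bounds

*Proof of Proposition 4.6.* Put $p'_\alpha=p_\alpha-x^\alpha$. This is an invertible, degree-preserving change of generators, so by (F1) the products of the $p'_\alpha$ of degree below $m$ are independent.

For an additive cache, fix $x$ and expand $Y_f=D(x,E)$ at $x_2=\dots=x_m=0$. For $1\le|\alpha|<m$, comparing the coefficients of the single factor $p'_\alpha$ gives
$$\partial_y^\alpha f(x,0)=\sum_{i=1}^w\partial^\alpha\phi_i(0)\;
\frac{\partial D}{\partial E_i}\bigl(x,\phi(x)+(m-1)\phi(0)\bigr).$$
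All the functions on the left lie in the span of $w$ functions, which proves the first statement. For the attention kernel they are the monomials $x^\alpha$. The resulting bound matches the additive cache in Corollary 4.3.

Now take any cache for the attention kernel, translated so that $E(0)=0$, and put $k=\lfloor(m-1)/2\rfloor$. By (F1), Taylor polynomials of degree $2k$ at zero have unique expansions in $x$ and the $p_\alpha$. The expansion of $E$ involves only the $p_\alpha$. Write brackets for coefficients. For $1\le|\alpha|,|\beta|\le k$, the coefficient of $x^\beta p_\alpha$ in $D(x,E)$ is
$$\sum_{i=1}^w\Bigl([x^\beta]\,\frac{\partial D}{\partial E_i}(x,0)\Bigr)\bigl([p_\alpha]E_i\bigr).$$
These coefficients form a matrix of rank at most $w$. In $Y_f$, the same matrix is diagonal with entries $1/\alpha!$. Hence $w\ge J(q,k)-1$. ∎
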